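\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\begin{document}

\title{Round Complexity of Randomness Distillation: An Iterated-Logarithm Law for Two Qubits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distillable randomness of a bipartite state is the net rate at which local operations and classical communication (LOCC) turn many copies of it into shared randomness, with vanishing error. We prove that no fixed number of messages attains this rate for all two-qubit states, even with arbitrary collective measurements. We consider the equal mixture of two pure product states whose local overlaps both equal $s$. For every fixed $r$, as $s\to0$, its $r$-message rate falls short of $\ln 2$ nats by $(\frac14+o(1))\,s^2\ln^{(r)}(1/s^2)$, where $\ln^{(r)}$ is the $r$-fold iterated logarithm. With unlimited interaction the shortfall is $\Theta(s^2)$, and reaching this order takes $\log^*(1/s^2)-O(1)$ messages. It follows that, for every $r$, there is a nonempty open set of separable two-qubit states on which each of the first $r$ additional messages strictly increases the rate. We also construct one source, consisting of two qubits and a countable classical index known to both parties, for which every additional message strictly increases the rate. The same results hold for the Stein exponent of testing these states against the product of their marginals by LOCC.
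\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background}

Two parties who share a correlated state can convert it into identical random strings by exchanging classical messages. The length of the strings minus the length of the messages, per copy, is the distillable randomness of the state \cite{DW04,LRWW}. It measures the classical correlations that the parties can extract.

For a classical source, one message achieves the mutual information and interaction adds nothing \cite{AC98}. Devetak and Winter found the one-message rate of a quantum source and showed that it has a single-letter form for separable states \cite{DW04}. Lami, Regula, Wang, and Wilde gave upper bounds that hold for any number of messages \cite{LRWW}. Nuradha and Wilde refined these bounds with the fidelity-based smooth min-relative entropy, and they proved that feedback is useless, even at second order, for classical--quantum states with a uniform classical part \cite{NW}. Recently, Wilde showed that two messages beat one for every nontrivial qubit isotropic state \cite{W26}. This leaves open how much interaction the task requires, and what each further message is worth.

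For tasks on a single copy, arbitrarily many rounds of LOCC can be necessary, either in growing dimension \cite{XD08,CH17} or for three qubits \cite{C11}. Lower bounds for many-copy rates are harder, because each message can result from a collective measurement of all the copies. Known separations include one-way versus two-way entanglement distillation \cite{BDSW} and two versus four rounds for the entanglement cost of a gate \cite{WSM}. We know of no earlier many-copy LOCC rate that was shown to need arbitrarily many messages in a fixed dimension.

Classical communication complexity does offer examples. The optimal rate for computing the AND function is approached only with unboundedly many messages \cite{MI11,BGPW}, and iterated logarithms govern the bounded-round cost of sparse set disjointness and equality \cite{ST13,BCKWY}. These results guided us. The effect studied here has a different origin, since classical sources do not exhibit it. It comes from the disturbance caused by measurement.

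\subsection{Contributions}

We study the separable two-qubit states
\begin{equation}\label{eq:rho}
\rho_s:=\frac12\sum_{j=0}^1|\varphi_j\rangle\!\langle\varphi_j|_A\otimes|\varphi_j\rangle\!\langle\varphi_j|_B,
\qquad \langle\varphi_0|\varphi_1\rangle=s .
\end{equation}
Let $R_r$ denote the vanishing-error rate with $r$ messages, and $R_\leftrightarrow$ the rate with no limit on their number. Our main result (Theorem~\ref{thm:main}) gives bounds for all $r\geq1$ and $s\in(0,1/2]$. As $s\to0$ with $r$ fixed, they yield
\begin{align}
\ln2-R_r(\rho_s)&=\left(\tfrac14+o(1)\right)s^2\ln^{(r)}(1/s^2),\\
\ln2-R_\leftrightarrow(\rho_s)&=\Theta(s^2).
\end{align}
Thus, each additional message applies one more logarithm to the loss.

The mechanism is as follows. Each party knows the label $j$ up to an entropy of order $s^2$. If Alice announces a guess that is wrong with probability $q$, then the disturbance costs about $(s^2/4)\ln(1/q)$. Bob pays for refining this guess only on the fraction $q$ of copies on which it is wrong, so he can afford an error of about $e^{-1/q}$. Each message therefore exponentiates the affordable precision. The converse shows that no protocol, collective or not, can do so faster.

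We derive two hierarchies from this law. For every $r$, the inequalities $R_1<\cdots<R_{r+1}$ hold on a nonempty open set of separable two-qubit states (Corollary~\ref{cor:open}). All of the inequalities $R_1<R_2<\cdots$ hold for one source, made of two qubits and a countable shared classical index (Theorem~\ref{thm:source}). The results transfer to the Stein exponent of testing against independence with $r$ messages (Proposition~\ref{prop:reg}).

\subsection{Organization}

Section~\ref{sec:prelim} defines the tasks and a quantity that we call the gain. Section~\ref{sec:gain} relates the gain to the tasks. We prove the iterated-logarithm law in Section~\ref{sec:law} and the hierarchies in Section~\ref{sec:hier}. Section~\ref{sec:concl} lists open problems, and the appendix contains two elementary lemmas.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic Concepts and Notation}

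Logarithms are natural. We write $H$, $I$, and $D$ for the von Neumann entropy, the mutual information, and the relative entropy, and $h$ for the binary entropy. The fidelity is $F(\omega,\tau):=\|\sqrt\omega\sqrt\tau\|_1^2$. Hilbert spaces are separable, and every message takes finitely many values. The only infinite-dimensional source appears in Theorem~\ref{thm:source}.

For $s\in(0,1/2]$, define
\begin{equation}
\ell_0:=1/s^2,\qquad \ell_r:=\max\{1,\ln\ell_{r-1}\}\quad(r\geq1).
\end{equation}
The least $r$ with $\ell_r=1$ is $\log^*(1/s^2)$.

\subsection{Distillation and Testing with $r$ Messages}

Alice sends the odd-numbered messages and Bob the even-numbered ones. In step $k$, the sender applies a local instrument, which can depend on the earlier messages, and sends its outcome $L_k\in\{1,\ldots,d_k\}$. After $r$ steps, the parties measure their systems and obtain $M,M'\in\{1,\ldots,d\}$. Let $\omega_{MM'}$ be the state of these outputs, and let $\overline\Phi{}^d:=\frac1d\sum_m|mm\rangle\!\langle mm|$. Following \cite{LRWW,NW}, set
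\begin{align}
R^\varepsilon_r(\rho)&:=\sup\Big\{\ln\frac{d}{d_1\cdots d_r}:F(\omega_{MM'},\overline\Phi{}^d)\geq1-\varepsilon\Big\},\\
R_r(\rho)&:=\inf_{\varepsilon\in(0,1)}\liminf_{n\to\infty}\frac1nR_r^\varepsilon(\rho^{\otimes n}).
\end{align}
The rate $R_\leftrightarrow(\rho)$ is defined with $\sup_rR_r^\varepsilon$ in place of $R^\varepsilon_r$. The lengths of the messages are not restricted.

In a test with $r$ messages, the receiver of the last message measures and then accepts or rejects. Let $\beta_r^\varepsilon(\rho)$ be the infimum of the probability of accepting $\rho_A\otimes\rho_B$, over tests that accept $\rho$ with probability at least $1-\varepsilon$. The Stein exponent is
\begin{equation}
\xi_r(\rho):=\inf_{\varepsilon\in(0,1)}\liminf_{n\to\infty}-\frac1n\ln\beta_r^\varepsilon(\rho^{\otimes n}).
\end{equation}

\subsection{Schemes and Their Gain}

An \emph{$r$-message scheme} is a sequence of $r$ steps as above in which each instrument has one Kraus operator per outcome. Any sequence of instruments becomes a scheme if the parties keep their environments. We denote the outcomes of a scheme by $T=(T_1,\ldots,T_r)$, and the quantum system held by the receiver during step $k$ by $S_k$.

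\begin{definition}[Gain]
The gain of a scheme $\pi$ on a state $\rho$ is
\begin{equation}
G(\pi,\rho):=\sum_{k=1}^rI(T_k;S_k|T_{<k}).
\end{equation}
We write $G_r(\rho)$ for its supremum over $r$-message schemes.
\end{definition}

Gains add when schemes are run in parallel on independent states. The gain of any scheme on a product state is zero.

\section{Properties of the Gain}\label{sec:gain}

\subsection{Relation to Distillation and Testing}

The next proposition is the tool that connects the gain to both tasks. For one message, the formula for $R_r$ is due to \cite{DW04}, and the coding argument was used with two messages in \cite{W26}. The converse combines a fidelity estimate in the spirit of \cite{LRWW,NW} with a reduction to hypothesis testing like that of \cite{TW15}. This route needs no bound on the message lengths.

\begin{proposition}\label{prop:reg}
For every bipartite state $\rho$ and every $r\geq1$,
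\begin{equation}
R_r(\rho)=\xi_r(\rho)=\sup_{n\geq1}\frac1nG_r(\rho^{\otimes n}).
\end{equation}
Moreover, $R_\leftrightarrow(\rho)=\sup_rR_r(\rho)$.
\end{proposition}

\begin{IEEEproof}
\underline{Gain to distillation:} We use the following theorem \cite{DW03}. Given $b$ independent copies of a classical--quantum state on $XS$ and $\delta>0$, there is a function of $X^b$ with at most $e^{b(H(X|S)+\delta)}$ values from which $X^b$ can be recovered, by measuring $S^b$, with error tending to zero as $b\to\infty$. (If $S$ is infinite dimensional, first compress it to a large finite-dimensional subspace. By lower semicontinuity, this changes $I(X;S)$ arbitrarily little.) By the gentle measurement lemma \cite{W99}, the decoding can be done with vanishing disturbance to the joint state of both parties.

Fix a scheme $\pi$ on $\rho^{\otimes n}$ and run it on $b$ blocks. In step $k$, the sender transmits the $b$ outcomes at rate $H(T_k|S_kT_{<k})+\delta$, using the theorem above. After $r$ steps, both parties hold $b$ independent copies of $T$, up to vanishing error. A deterministic function of these copies is asymptotically uniform and has rate $H(T)-\delta$ \cite{VV95}. The net rate per block is $G(\pi,\rho^{\otimes n})-(r+1)\delta$. Hence $G_r(\rho^{\otimes n})\leq nR_r(\rho)$.

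\underline{Distillation to testing:} Consider a distillation protocol with error $\varepsilon$, and let $d_L:=d_1\cdots d_r$. The last sender can produce its output early and append it to the last message. The last receiver then learns both $M$ and $M'$.

Let $\mathsf Q$ be the law of the protocol on the product of the marginals. Under $\mathsf Q$, the outputs are independent given the original messages $L=(L_1,\ldots,L_r)$. Subadditivity of the square root and the Cauchy--Schwarz inequality give
\begin{equation}
\sum_m\sqrt{\mathsf Q(M=M'=m)}\leq\sum_l\sqrt{\mathsf Q(L=l)}\leq\sqrt{d_L}.
\end{equation}
Let $\mathcal M$ be the set of $m$ whose term on the left is at most $\sqrt{d_L}/(\varepsilon d)$. At most $\varepsilon d$ values lie outside $\mathcal M$. Accept if $M=M'\in\mathcal M$. This has $\mathsf Q$-probability at most $d_L/(\varepsilon d)$. On the true state it has probability at least $1-\varepsilon-\sqrt\varepsilon$, because $\omega_{MM'}$ is within total variation distance $\sqrt\varepsilon$ of $\overline\Phi{}^d$. Thus, for small $\varepsilon$,
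\begin{equation}\label{eq:RtoS}
R_r^\varepsilon(\rho)\leq-\ln\beta_r^{\varepsilon+\sqrt\varepsilon}(\rho)+\ln(1/\varepsilon).
\end{equation}

\underline{Testing to gain:} Dilate a test to a scheme $\pi$. Let $\mathsf P$ and $\mathsf Q$ be the laws of $T$ on $\rho$ and on $\rho_A\otimes\rho_B$. Given $T_{\leq k}=t$, the corresponding states are some $\rho^t_{AB}$ and a product state $\sigma_A^t\otimes\sigma_B^t$. Define
\begin{multline}
\Psi_k:=D(\mathsf P_{T_{\leq k}}\|\mathsf Q_{T_{\leq k}})\\
+\E_{\mathsf P}\big[D(\rho_A^t\|\sigma_A^t)+D(\rho_B^t\|\sigma_B^t)\big],
\end{multline}
so that $\Psi_0=0$. Suppose that Alice sends message $k$. By data processing, the sum of the first two terms does not increase. The state $\sigma_B^t$ is unchanged, and so the last term increases by exactly $I(T_k;S_k|T_{<k})$. The same holds with the roles exchanged. Hence $\Psi_r\leq G(\pi,\rho)$. Data processing under the final decision now gives
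\begin{equation}\label{eq:StoG}
-(1-\varepsilon)\ln\beta_r^\varepsilon(\rho)\leq G_r(\rho)+\ln2 .
\end{equation}

Apply \eqref{eq:RtoS} and \eqref{eq:StoG} to $\rho^{\otimes n}$, and let $n\to\infty$ and then $\varepsilon\to0$. This proves the first claim. The error terms do not depend on $r$, which proves the second.
\end{IEEEproof}

\subsection{Revealing a Label}

\begin{lemma}\label{lem:label}
Let $\rho=\sum_vp(v)\rho_v$, and let $V$ be the classical label of this decomposition. Every scheme $\pi$ satisfies
\begin{multline}\label{eq:label}
G(\pi,\rho)=\sum_vp(v)G(\pi,\rho_v)+I(V;T)\\
-\sum_{k=1}^rI(T_k;V|S_kT_{<k}).
\end{multline}
In particular, $G_r(\rho)\leq H(V)+\sum_vp(v)G_r(\rho_v)$.
\end{lemma}

\begin{IEEEproof}
Expand $I(T_k;VS_k|T_{<k})$ by the chain rule in both orders, and sum over $k$.
\end{IEEEproof}

\section{Iterated-Logarithm Law}\label{sec:law}

Define
\begin{equation}
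\delta_r(s):=s^2\max\Big\{\frac12,\ \frac{\ell_r-5\ln\ell_r-33}{4}\Big\}.
\end{equation}

\begin{theorem}\label{thm:main}
For every $s\in(0,1/2]$ and every $r\geq1$,
\begin{equation}\label{eq:main}
\delta_r(s)\leq\ln2-R_r(\rho_s)\leq s^2\Big(\frac{\ell_r}4+8\Big).
\end{equation}
The same bounds hold with $\xi_r$ in place of $R_r$. Furthermore,
\begin{equation}\label{eq:maininf}
s^2/2\leq\ln2-R_\leftrightarrow(\rho_s)\leq8s^2 .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Combine Proposition~\ref{prop:reg} with Proposition~\ref{prop:ach} below for the upper bounds on the loss, and with Proposition~\ref{prop:conv} below, for trivial $\tau$, for the lower bounds.
\end{IEEEproof}

\medskip
Let $J$ be the uniform label in \eqref{eq:rho}. For a scheme on $\rho_s$, define the \emph{equivocations}
\begin{align}
E_k&:=H(J|S_{k+1}T_{\leq k})\qquad(0\leq k<r),\\
E_r&:=H(J|T).
\end{align}
For $1\leq k<r$, the quantity $E_k$ is the uncertainty of the sender of message $k$ just after sending it. Lemma~\ref{lem:two} in the appendix gives
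\begin{equation}\label{eq:E0}
s^2/2\leq E_0\leq s^2 .
\end{equation}
We will show that the loss $\ln2-G$ is at most the sum of the equivocations, and at least the largest of them.

\subsection{Achievability}

\begin{proposition}\label{prop:ach}
For $s\in(0,1/2]$ and $r\geq1$, there is an $r$-message scheme on one copy of $\rho_s$ with gain at least $\ln2-s^2(\ell_r/4+8)$. If $\ell_r=1$, the gain is at least $\ln2-8s^2$.
\end{proposition}

\begin{IEEEproof}
Given $J$, the state is a product state. Lemma~\ref{lem:label} with $V=J$ therefore gives
\begin{equation}\label{eq:loss}
\ln2-G=H(J|T)+\sum_kI(T_k;J|S_kT_{<k})\leq\sum_{k=0}^rE_k .
\end{equation}
Let $r_0$ be the largest $r$ with $\ell_{r-1}\geq e$. It exists because $\ell_0\geq4$. We prove that, for $r\leq r_0$, some scheme has loss at most $s^2(\ell_r/4+7)$. Since $\ell_{r_0}<e$, the scheme for $r_0$, padded with empty messages, then has loss at most $8s^2$ for every $r\geq r_0$. This covers all $r$ with $\ell_r=1$ and implies the proposition. From now on $r\leq r_0$, so that $\ell_j=\ln\ell_{j-1}$ for $j\leq r$.

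We describe each party by the Gram matrix of its two unnormalized vectors, one for each value of $J$. By Lemma~\ref{lem:gram}, any decomposition of this matrix into positive semi-definite parts is realized by an instrument.

In the first step, Alice announces a guess $g\in\{0,1\}$. With rows and columns in the order $(g,1-g)$, the Gram matrices of Alice and Bob become
\begin{equation}\label{eq:gram}
\begin{bmatrix}1-q_1&s/2\\ s/2&q_1\end{bmatrix},\qquad
\begin{bmatrix}1&s\\ s&q_0\end{bmatrix},
\end{equation}
where $q_0:=1$. This is possible if $q_1(1-q_1)\geq s^2/4$.

\underline{Case $r=1$:} Take $q_1=s^2(1+s^2)/4$, which satisfies this condition. Then
\begin{equation}
E_1=h(q_1)\leq q_1\big(1+\ln(4/s^2)\big)\leq s^2(\ell_1/4+1),
\end{equation}
and the claim follows from \eqref{eq:E0} and \eqref{eq:loss}.

\underline{Case $r\geq2$:} Set
\begin{equation}
q_1:=\frac1{\ell_{r-1}},\quad q_k:=\frac1{\ell_{r-k}^2}\ \ (1<k<r),\quad q_r:=s^2 .
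\end{equation}
Since $(\ln x)^2\leq x$ for $x\geq1$, we have $1/e\geq q_1\geq\cdots\geq q_r=s^2$. In particular, the first step is possible.

In step $k\geq2$, the lower right entry of the sender's Gram matrix is $q_{k-2}$. The sender splits off the matrix $\operatorname{diag}(0,q_{k-2}-q_k)$. This outcome proves that $J=1-g$, and the parties then do nothing more. The other outcome lowers the entry to $q_k$. The remaining matrix is positive semi-definite because $q_k\geq s^2$ and $1-q_1\geq1/4$.

After step $k$, only two transcripts leave $J$ undecided, one for each $g$. Each has probability at most $1/2$, and each occurs jointly with $J=1-g$ with probability $q_kq_{k-1}/2$. For $k=1$, Alice's squared overlap is $s^2/(4q_1(1-q_1))$, and $q_1=e^{-\ell_r}$. Lemma~\ref{lem:two} gives
\begin{equation}
E_1\leq\frac{s^2}4\cdot\frac{1+\ell_r}{1-e^{-\ell_r}}\leq s^2\Big(\frac{\ell_r}4+1\Big).
\end{equation}
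For $2\leq k<r$, the sender's squared overlap is at most $s^2/q_k$. For $k=r$ we apply the lemma with overlap one, which equals $s^2/q_r$. In both cases,
\begin{align}
E_k&\leq s^2q_{k-1}\Big(1+\ln\frac1{q_kq_{k-1}}\Big)\\
&\leq s^2q_{k-1}(1+4\ell_{r-k+1}).
\end{align}
For $k=2$ this is at most $(4+1/e)s^2$. For $k\geq3$ it is at most $5s^2/\ell_{r-k+1}$. The numbers $\ell_{r-2},\ell_{r-3},\ldots$ start above $15$ and at least double at each step, so these terms sum to at most $2s^2/3$. Finally, $E_0\leq s^2\ln2$ by \eqref{eq:concave} in the appendix. Adding all of the terms in \eqref{eq:loss} gives at most $s^2(\ell_r/4+7)$.
\end{IEEEproof}

\subsection{Converse for One Copy}

The following lemma is the core of the paper. The product of the two local inner products is conserved when summed over measurement outcomes. We use it to choose a random transcript, along which the log-likelihood ratio can be exponentiated only once per message.

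\begin{lemma}\label{lem:core}
For $s\in(0,1/2]$, every $r$-message scheme on one copy of $\rho_s$ satisfies $\max_{0\leq k\leq r}E_k\geq\delta_r(s)$.
\end{lemma}

\begin{IEEEproof}
We show that, for $C\geq2$,
\begin{equation}\label{eq:goal}
\max_kE_k\leq Cs^2\quad\Longrightarrow\quad\ell_r\leq4C+5\ln C+33 .
\end{equation}
To see that this suffices, let $c:=\max_kE_k/s^2$, so that $c\geq1/2$ by \eqref{eq:E0}. If $c<2$, then \eqref{eq:goal} with $C=2$ gives $\ell_r<45$, and hence $\ell_r-5\ln\ell_r-33<0$. If $2\leq c\leq\ell_r$, then \eqref{eq:goal} with $C=c$ gives $4c\geq\ell_r-5\ln\ell_r-33$. If $c>\ell_r$, there is nothing to prove.

\underline{A random transcript:} For a partial transcript $t$, let $K_t$ and $K'_t$ be the products of Alice's and of Bob's Kraus operators. Define
\begin{align}
w_j(t)&:=\tfrac12\|K_t\varphi_j\|^2\|K'_t\varphi_j\|^2,\\
z(t)&:=\langle K_t\varphi_0|K_t\varphi_1\rangle\langle K'_t\varphi_0|K'_t\varphi_1\rangle .
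\end{align}
Thus $w_j(t)$ is the joint probability of $J=j$ and $t$. By completeness of the instruments, each of $w_0(t)$, $w_1(t)$, and $z(t)$ equals the sum of its values over the one-step extensions $t'$ of $t$. The empty transcript has $z=s^2$.

Choose a random transcript step by step, passing from $t$ to $t'$ with probability $\mu(t'|t)$ proportional to $|z(t')|$. Since $\sum_{t'}|z(t')|\geq|z(t)|$,
\begin{equation}\label{eq:mu}
\mu(t'|t)\leq\frac{|z(t')|}{|z(t)|},\qquad\mu(t)\leq\frac{|z(t)|}{s^2}.
\end{equation}
Only transcripts with $z\neq0$ are visited. Expectations and probabilities below refer to $\mu$.

After step $k$, let $\lambda_k:=\ln(w_0/w_1)$, and let $\sigma_k\in(0,1]$ be the modulus of the overlap of the sender's two normalized vectors. Set $\lambda_0:=0$ and $\sigma_{-1}:=\sigma_0:=s$. The receiver's overlap is then $\sigma_{k-1}$, and
\begin{equation}\label{eq:z}
|z|=2\sigma_k\sigma_{k-1}\sqrt{w_0w_1}.
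\end{equation}
Define
\begin{equation}
\gamma_k:=\frac{\sigma_k}{\sigma_{k-1}}\ \ (0\leq k<r),\qquad\gamma_r:=\frac1{\sigma_r\sigma_{r-1}}.
\end{equation}
Observe that $\gamma_0=1$, that $\gamma_r\geq\sigma_r/\sigma_{r-1}$, and that
\begin{equation}\label{eq:prod}
\gamma_1\cdots\gamma_r=\frac1{s\sigma_r}\geq\frac1s .
\end{equation}

\underline{Two moment bounds:} With $f(\lambda):=\lambda/(2\sinh(\lambda/2))$ and $f(0):=1$, define, for $1\leq k\leq r$,
\begin{equation}
X_k:=\frac{\cosh((\lambda_k-\lambda_{k-1})/2)}{\gamma_k\gamma_{k-1}},\qquad Y_k:=\gamma_kf(\lambda_k).
\end{equation}
Apply the lower bound of Lemma~\ref{lem:two} to each visited transcript, with overlap $\sigma_k$ if $k<r$ and overlap one if $k=r$. By \eqref{eq:z} and \eqref{eq:mu},
\begin{equation}
E_k\geq\sum_t\frac{|z(t)|}2\gamma_kf(\lambda_k)\geq\frac{s^2}2\E[Y_k].
\end{equation}
Hence $\E[Y_k]\leq2C$.

Next, let $t$ have length $k-1$ and let $t'$ be a visited extension. Using \eqref{eq:z} and \eqref{eq:mu} again,
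\begin{align}
\frac12\sum_{j=0}^1\frac{w_j(t')}{w_j(t)}
&=\frac{|z(t')|}{|z(t)|}\,\frac{\sigma_{k-2}}{\sigma_k}\cosh\frac{\lambda_k-\lambda_{k-1}}2\\
&\geq\mu(t'|t)X_k .
\end{align}
The left side sums to at most one over such $t'$. Hence $\E[X_k]\leq1$.

\underline{Selecting one transcript:} We have
\begin{equation}
X_1Y_1=\cosh(\lambda_1/2)f(\lambda_1)\geq|\lambda_1|/2 .
\end{equation}
The Cauchy--Schwarz inequality gives $\E\sqrt{|\lambda_1|}\leq2\sqrt C$. By Markov's inequality, with probability at least $1/C$,
\begin{equation}\label{eq:first}
|\lambda_1|\leq\frac{4C}{(1-1/C)^2}\leq4C+24 .
\end{equation}
Let $a_k:=2^{k+1}C$. The probability that $X_k>a_k$ or $Y_k>2Ca_k$ for some $k$ is at most $\sum_{k=1}^r2/a_k<1/C$. We can therefore fix a transcript on which \eqref{eq:first} holds and
\begin{equation}\label{eq:path}
X_k\leq a_k,\qquad Y_k\leq2Ca_k\qquad(1\leq k\leq r).
\end{equation}

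\underline{The recursion:} Since $1-e^{-x}\leq\min\{1,x\}$ for $x\geq0$,
\begin{equation}\label{eq:f}
f(\lambda)=\frac{|\lambda|e^{-|\lambda|/2}}{1-e^{-|\lambda|}}\geq\max\{1,|\lambda|\}\,e^{-|\lambda|/2}.
\end{equation}
The bound on $Y_k$ thus implies
\begin{equation}\label{eq:gamma}
\gamma_k\leq2Ca_ke^{|\lambda_k|/2}.
\end{equation}
Using \eqref{eq:f} and $\cosh x\geq e^{|x|}/2$, we also have
\begin{equation}
X_kY_k\geq\frac{|\lambda_k|\,e^{-|\lambda_{k-1}|/2}}{2\gamma_{k-1}}.
\end{equation}
For $k\geq2$, combine this with \eqref{eq:path}, and with \eqref{eq:gamma} at index $k-1$, to obtain
\begin{equation}\label{eq:rec}
|\lambda_k|\leq8C^2a_k^2a_{k-1}e^{|\lambda_{k-1}|}=2^{3k+5}C^5e^{|\lambda_{k-1}|}.
\end{equation}

Set $\theta_k:=\ln(2^{3k+9}C^5)$ and $U_k:=\sum_{j=1}^k(|\lambda_j|+\theta_j)$. By \eqref{eq:first},
\begin{equation}
8\leq U_1\leq4C+5\ln C+33 .
\end{equation}
For $k\geq2$, inequality \eqref{eq:rec} gives $|\lambda_k|\leq\frac12e^{U_{k-1}}$, and also $\theta_k\leq U_{k-1}+3$. Since $2x+3\leq e^x/2$ for $x\geq8$, it follows that $U_k\leq e^{U_{k-1}}$.

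Finally, \eqref{eq:gamma} gives $2\ln\gamma_k\leq|\lambda_k|+\theta_k$, and so \eqref{eq:prod} gives $\ln(1/s^2)\leq U_r$. Therefore $\ell_1\leq U_r$, then $\ell_2\leq U_{r-1}$, and eventually $\ell_r\leq U_1$. This proves \eqref{eq:goal}.
\end{IEEEproof}

\subsection{Converse for Collective Measurements}

We now pass to many copies by conditioning on all labels but one, as in direct-sum arguments for information complexity \cite{BJKS}. We allow an additional separable state, which is needed in Section~\ref{sec:hier}.

\begin{proposition}\label{prop:conv}
Let $s\in(0,1/2]$, and let $\tau$ be a finite-dimensional separable state. For all $m\geq0$ and $r\geq1$,
\begin{equation}
G_r(\rho_s^{\otimes m}\otimes\tau)\leq G_r(\tau)+m\big(\ln2-\delta_r(s)\big).
\end{equation}
\end{proposition}

\begin{IEEEproof}
Assume $m\geq1$ and fix a scheme with gain $G$. Let $J^m$ be the string of labels of the copies of $\rho_s$. For a fixed value of $J^m$, these copies can be prepared locally, so the conditional gain is at most $G_r(\tau)$. Lemma~\ref{lem:label} gives $G\leq G_r(\tau)+m\ln2-\Lambda$, where
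\begin{equation}
\Lambda:=H(J^m|T)+\sum_{k=1}^rI(T_k;J^m|S_kT_{<k}).
\end{equation}
It remains to prove that $\Lambda\geq m\delta_r(s)$.

Consider the entropy of $J^m$ conditioned on one party's system and the current transcript. When that party sends a message, this entropy cannot decrease, by data processing. When the party receives message $k$, it decreases by $I(T_k;J^m|S_kT_{<k})$. At the end it is at most $H(J^m|T)$. It is therefore at most $\Lambda$ at all times, and so
\begin{equation}\label{eq:alltimes}
H(J^m|S_{k+1}T_{\leq k})\leq\Lambda\ \ (k<r),\qquad H(J^m|T)\leq\Lambda .
\end{equation}

Write $\tau$ as a finite mixture of pure product states with label $W$. We define an $r$-message scheme on a single copy of $\rho_s$. Alice draws a uniform $i\in\{1,\ldots,m\}$, the labels $J_{\neq i}$ of the other copies, and $W$. She includes them in her first message. Each party places its given qubit in position $i$, prepares its other systems in the indicated pure states, and follows the original scheme.

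For $k<r$, the equivocations of this new scheme satisfy
\begin{align}
E_k&=\frac1m\sum_{i=1}^mH(J_i|S_{k+1}T_{\leq k}J_{\neq i}W)\\
&\leq\frac1mH(J^m|S_{k+1}T_{\leq k})\leq\frac\Lambda m ,
\end{align}
by strong subadditivity, the chain rule, and \eqref{eq:alltimes}. In the same way, $E_r\leq\Lambda/m$. Lemma~\ref{lem:core} now gives $\Lambda/m\geq\delta_r(s)$.
\end{IEEEproof}

\begin{remark}[Number of messages]
By Proposition~\ref{prop:ach} and \eqref{eq:maininf}, $\log^*(1/s^2)$ messages bring the loss within a factor $16$ of its optimal value. Conversely, if the $r$-message loss is within a fixed factor of the optimum, then \eqref{eq:main} forces $\ell_r=O(1)$. Hence $r\geq\log^*(1/s^2)-O(1)$.
\end{remark}

\begin{remark}[Bounds that ignore the number of messages]
The converses of \cite{LRWW,NW} apply to all LOCC protocols, so the rates they give are at least $R_\leftrightarrow$. For fixed $r$ and $s\to0$, every such bound exceeds $R_r(\rho_s)$ by at least $(\frac14-o(1))s^2\ell_r$. It therefore accounts for a vanishing fraction of the loss.
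\end{remark}

\section{Application to Round Hierarchies}\label{sec:hier}

By Proposition~\ref{prop:reg}, every statement about $R_r$ in this section also holds for $\xi_r$. We use one numerical consequence of our bounds. If $\ell_r\geq100$, then
\begin{equation}\label{eq:gap}
\delta_r(s)-s^2\Big(\frac{\ell_{r+1}}4+8\Big)=s^2\,\frac{\ell_r-6\ln\ell_r-65}4\geq s^2 .
\end{equation}
We have not optimized the constants, and the overlaps that meet this condition are extremely small.

\subsection{Two-Qubit States}

\begin{corollary}\label{cor:open}
For every $r\geq1$, there is a set of separable two-qubit states, nonempty and open in the set of all two-qubit states, on which $R_1<R_2<\cdots<R_{r+1}$.
\end{corollary}

\begin{IEEEproof}
Fix $s$ with $\ell_r\geq100$, so that \eqref{eq:gap} holds at every index $j\leq r$. Consider $\rho':=(1-\eta)\rho_s+\eta\tau$, where $\tau$ is any separable two-qubit state. By Carath\'eodory's theorem, $\tau$ is a mixture of at most $16$ pure product states. For each copy of $\rho'$, reveal whether it is $\rho_s$ or, if not, which product state it is. Lemma~\ref{lem:label} and Propositions~\ref{prop:reg} and~\ref{prop:conv} give
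\begin{equation}
R_j(\rho')\leq\ln2-\delta_j(s)+h(\eta)+\eta\ln16 .
\end{equation}
On the other hand, $R_{j+1}(\rho')$ is at least the gain on $\rho'$ of the $(j+1)$-message scheme from Proposition~\ref{prop:ach}. This gain is continuous in the state. By \eqref{eq:gap}, for some $\eta>0$ we have $R_j(\rho')<R_{j+1}(\rho')$ for all $j\leq r$ and all $\tau$. The separable states have nonempty interior \cite{ZHSL}, and hence so does the set of these states $\rho'$.
\end{IEEEproof}

\subsection{One Source with an Infinite Hierarchy}

For $\nu\geq1$, let $s_\nu$ be the overlap for which $\ell_\nu=100$. Define
\begin{equation}
\Omega:=\sum_{\nu=1}^\infty2^{-\nu}|\nu\rangle\!\langle\nu|_{A'}\otimes|\nu\rangle\!\langle\nu|_{B'}\otimes\rho_{s_\nu}.
\end{equation}
Each party holds one qubit and a copy of the classical index.

\begin{theorem}\label{thm:source}
For every $r\geq1$,
\begin{equation}
R_r(\Omega)+2^{-r}s_r^2\leq R_{r+1}(\Omega)\leq3\ln2 .
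\end{equation}
In particular, no finite number of messages attains $R_\leftrightarrow(\Omega)$.
\end{theorem}

\begin{IEEEproof}
Let $N$ be the string of indices in $\Omega^{\otimes n}$, so that $H(N)=2n\ln2$. Let $\rho^{(N)}:=\bigotimes_{i=1}^n\rho_{s_{N_i}}$. We claim that
\begin{equation}\label{eq:flag}
G_r(\Omega^{\otimes n})=H(N)+\E\big[G_r(\rho^{(N)})\big].
\end{equation}
The inequality $\leq$ follows from Lemma~\ref{lem:label}. For the other direction, fix a finite set of strings. If $N$ lies in the set, Alice adds it to her first message and the parties run a nearly optimal scheme for $\rho^{(N)}$. Otherwise, she sends a special symbol and they stop. Enlarging the set gives \eqref{eq:flag}.

Lemma~\ref{lem:label} also gives $G_r(\rho^{(N)})\leq n\ln2$, which proves the upper bound $3\ln2$.

Now fix $N$, and let $m$ be the number of its entries that equal $r$. After reordering, $\rho^{(N)}=\rho_{s_r}^{\otimes m}\otimes\tau$, where $\tau$ is finite dimensional and separable. Proposition~\ref{prop:conv} gives
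\begin{equation}
G_r(\rho^{(N)})\leq G_r(\tau)+m\big(\ln2-\delta_r(s_r)\big).
\end{equation}
With $r+1$ messages, the parties can run any $r$-message scheme on $\tau$ in parallel with the scheme of Proposition~\ref{prop:ach} on each of the $m$ remaining copies. By \eqref{eq:gap},
\begin{equation}
G_{r+1}(\rho^{(N)})\geq G_r(\rho^{(N)})+ms_r^2 .
\end{equation}
Since $\E[m]=n2^{-r}$, it follows from \eqref{eq:flag} that
\begin{equation}
G_{r+1}(\Omega^{\otimes n})\geq G_r(\Omega^{\otimes n})+n2^{-r}s_r^2 .
\end{equation}
Divide by $n$, take the supremum over $n$, and apply Proposition~\ref{prop:reg}.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}

We determined the leading loss in randomness distillation from the states $\rho_s$, as $s\to0$, for every fixed number of messages. The resulting iterated-logarithm law shows that the round complexity of this task is unbounded already for separable two-qubit states. The same is true of LOCC testing against independence.

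Several questions remain open. First, the two-qubit states in Corollary~\ref{cor:open} depend on $r$, and the source in Theorem~\ref{thm:source} has an infinite classical alphabet. We have not shown that a single finite-dimensional state needs infinitely many messages. Second, we determined only the order of $\ln2-R_\leftrightarrow(\rho_s)$, and not its leading constant. Third, our converse concerns vanishing error. A version for fixed error would be the first step toward a second-order expansion like those in \cite{NW}. Finally, Proposition~\ref{prop:conv} relies on preparing the other systems locally. It would be interesting to know whether shared entanglement, charged at its own value in randomness, can replace the $\log^*$ messages by a constant number.

\appendices

\section{Supplementary Lemmas}

\begin{lemma}\label{lem:two}
Let $w_0,w_1>0$ and $w:=w_0+w_1$. Suppose that $J=j$ with probability $w_j/w$, and that $S$ is then in a pure state $v_j$, with $|\langle v_0|v_1\rangle|=\sigma$. Let $\lambda:=\ln(w_0/w_1)$ and $f(\lambda):=\lambda/(2\sinh(\lambda/2))$, with $f(0):=1$. Then
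\begin{equation}
\sigma^2\sqrt{w_0w_1}\,f(\lambda)\leq wH(J|S)\leq\sigma^2w_1\Big(1+\ln\frac w{w_1}\Big).
\end{equation}
The case $\sigma=1$ gives bounds on $wH(J)$.
\end{lemma}

\begin{IEEEproof}
Let $\phi(\zeta)$ be the entropy of a qubit state with determinant $\zeta\in[0,1/4]$, so that $\phi(x(1-x))=h(x)$. Write $\zeta=1/(4\cosh^2(u/2))$. Differentiation gives $\phi'(\zeta)=u\coth(u/2)$, which increases with $|u|$. Hence $\phi$ is concave, and $\phi(0)=0$.

Put $\zeta:=w_0w_1/w^2$, which corresponds to $u=\lambda$. The average state of $S$ has determinant $(1-\sigma^2)\zeta$ on the span of $v_0$ and $v_1$. Since the conditional states are pure,
\begin{equation}
H(J|S)=H(J)-H(S)=\phi(\zeta)-\phi\big((1-\sigma^2)\zeta\big).
\end{equation}
By concavity,
\begin{equation}\label{eq:concave}
\sigma^2\zeta\phi'(\zeta)\leq H(J|S)\leq\sigma^2h(w_1/w).
\end{equation}
The lower bound follows because $w\zeta=\sqrt{w_0w_1}/(2\cosh(\lambda/2))$. The upper bound follows from $h(x)\leq x(1+\ln(1/x))$.
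\end{IEEEproof}

\medskip
The last lemma is standard (see, e.g., \cite{CJW}).

\begin{lemma}\label{lem:gram}
Let $v_0,v_1\in\mathbb C^2$ have Gram matrix $\sum_t\Gamma_t$, where the sum is finite and each $\Gamma_t$ is positive semi-definite. Then there are operators $K_t$ on $\mathbb C^2$ with $\sum_tK_t^\dagger K_t=I$ such that $K_tv_0$ and $K_tv_1$ have Gram matrix $\Gamma_t$.
\end{lemma}

\begin{IEEEproof}
Choose $v_{0,t},v_{1,t}\in\mathbb C^2$ with Gram matrix $\Gamma_t$. The assignment $v_j\mapsto\sum_tv_{j,t}\otimes|t\rangle$ preserves inner products, so it extends to an isometry $U$ on $\mathbb C^2$. Set $K_t:=(I\otimes\langle t|)U$.
\end{IEEEproof}

\end{document}
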